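# The Optimal Number of Queries for Estimating Node Averages from Neighbors' Properties on Directed Barabási–Albert Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Some social network APIs return the degrees and properties of a user's neighbors together with their names. Hasegawa, Hironaka and Shudo added this information to a random walk estimator and used the directed Barabási–Albert model as a benchmark. We determine how far their method can be improved on this model. We assume that the model parameters $m\ge2$ and $A>0$ are fixed and known. The property is bounded and independent of the random edges, but may depend arbitrarily on arrival time. For $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the optimal expected number of queries for root mean square error $\varepsilon$, averaged over the random graph, is
$$\Theta\big(\log(1/\varepsilon)+n\,(n\varepsilon^2)^{-1-m/A}\big).$$
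The random walk estimator needs $\Omega(\varepsilon^{-2})$ queries for every value of its parameter, so the improvement is exponential when $\varepsilon\ge n^{-m/(2m+2A)}$. If neighbor lists omit either the degrees or the properties, every algorithm needs $\Omega(\varepsilon^{-2})$ queries.

## 1 Introduction

Averages over an online social network are usually estimated by crawling, and the cost of a crawl is its number of API calls. Random walk estimators use on the order of $\varepsilon^{-2}$ calls to reach error $\varepsilon$. With plain neighbor lists, this is unavoidable in the worst case [2].

Hasegawa et al. [1] consider APIs whose lists also display each neighbor's in-degree, out-degree and property. Their estimator adds listed neighbors to the sample of a random walk. They prove consistency and report improved accuracy on several networks, one of which is generated by the directed Barabási–Albert (DBA) model. Their work leaves open how much the extra information is worth.

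One query at a hub displays a great many properties. However, a hub's followers are biased toward nodes that arrived early, and arrival times are hidden. A random walk removes such bias by averaging over many lists, and it pays for each of them.

In this study, we show that on the DBA model the displayed degrees remove the bias exactly. Our results concern known model parameters and properties assigned independently of the edges.

- We extract an exactly uniform sample from the lists of a few hubs (Theorem 5).
- We determine the optimal number of queries up to constant factors (Theorems 8 and 10). For the parameters in [1], namely ten edges per node and $A=1$, it is $\Theta(\log(1/\varepsilon))$ for $n^{-5/11}\le\varepsilon\le\varepsilon_0$.
- The estimator of [1] needs $\Omega(\varepsilon^{-2})$ queries (Theorem 11).
- Every algorithm needs $\Omega(\varepsilon^{-2})$ queries if the lists omit degrees or omit properties. The same holds if the property may be chosen after the graph (Theorem 12).

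## 2 Preliminaries

This section defines the graph and the API, and collects basic facts about preferential attachment.

### 2.1 Definitions and Notations

Fix an integer $m\ge2$ and a real number $A>0$. Put
$$s=A/m,\qquad \beta=\frac1{1+s},\qquad \theta=m+A,\qquad N=mn.$$
The letters $c,C$ denote positive constants that depend only on $m,A$ and may change between occurrences. We write $(z)_r=z(z+1)\cdots(z+r-1)$.

In the DBA model, each new node makes $m$ choices of whom to follow, with probabilities proportional to in-degree plus $A$. We make this precise by the usual device of collapsing a process that adds one edge at a time [3, 4].

**DEFINITION 1.** There are nodes $0,\dots,n$ and *slots* $0,\dots,N$. Slot $\tau$ belongs to node $\lceil\tau/m\rceil$, and slot $0$ is the *root*. A slot $x$ with $k_x$ children has weight $Z_x=k_x+s_x$, where $s_0=\theta$ and $s_x=s$ otherwise. For $\tau=1,\dots,N$, slot $\tau$ chooses a parent $p(\tau)<\tau$ with probability proportional to current weight. This gives a tree $T$. The graph $G$ has an edge from the node of $\tau$ to the node of $p(\tau)$ for each $\tau\ge1$. Loops are then discarded, and parallel edges are kept.

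The graph is weakly connected, and node $0$ is the only node with out-degree zero. We write $d(v)=d_{\rm in}(v)+d_{\rm out}(v)$. The total weight when slot $\tau$ chooses is $W_\tau=(1+s)(\tau+m-1)$. Hence each possible tree has probability
$$\frac{\prod_{x=0}^N (s_x)_{k_x}}{\prod_{\tau=1}^N W_\tau}.\tag{1}$$

### 2.2 Model

A *property* is a function $f:\{1,\dots,n\}\to[0,1]$, fixed before the graph is drawn. We set $f(0)=0$ and give each slot the property of its node. The target is $\mu=\frac1n\sum_{v=1}^n f(v)$, which is also the mean over slots $1,\dots,N$.

Nodes carry uniformly random distinct names, so their indices are hidden. An algorithm knows $n,m,A$ and initially sees a uniformly random *seed* in $\{1,\dots,n\}$. It may query any node it has seen. As in [1], a query returns the node's friends and followers, with the in-degree, out-degree and property of each. Lists include multiplicities and are sorted by name.

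**DEFINITION 2.** An algorithm is *$\varepsilon$-accurate with cost $q$* if, for every property, its output satisfies $\mathbb E(\hat\mu-\mu)^2\le\varepsilon^2$ and it makes at most $q$ queries in expectation. Expectations are over the graph, names, seed and the algorithm's coins. Let $Q(n,\varepsilon)$ be the infimum of such costs.

Throughout, $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant depending on $m,A$. In particular, $n$ is large.

### 2.3 Preferential Attachment Basics

**LEMMA 3.**

(a) For integers $r\ge1$ and $0\le x<\tau$,
$$\mathbb E\,d(v)^r\le (Cr)^r\Big(\frac n{v+1}\Big)^{\beta r},\qquad \Pr[p(\tau)\le x]\le\Big(\frac{x+m+1}{\tau+m}\Big)^{1-\beta}.$$

(b) Fix $x$, and call a slot $\tau>x$ *crossing* if $p(\tau)\le x$. Let $\mathcal F_x$ record which slots are crossing, and the parents of the other slots after $x$. Given $\mathcal F_x$ and the tree on $\{0,\dots,x\}$, the parents of the crossing slots are exchangeable. Given $\mathcal F_x$ alone, each has the law of $p(x+1)$.

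(c) Prescribe the parents of some slots, and call the other nonzero slots *free*. Let $e_x$ count the prescribed children of $x$, and let $a_\tau$ count the prescribed slots $\sigma$ with $p(\sigma)<\tau<\sigma$. The prescription has probability
$$\prod_x(s_x)_{e_x}\prod_{\tau\text{ free}}(W_\tau+a_\tau)\Big/\prod_\tau W_\tau .$$
Conditionally on it, the free slots choose as in Definition 1, except that $x$ has weight $s_x+e_x$ plus its current number of free children. The total weight at a free slot $\tau$ is $W_\tau+a_\tau$.

*Proof.* (a) Let a fixed set of slots earlier than $\tau$ have total weight $Z$ before $\tau$ chooses and $Z'$ afterwards. Then
$$\mathbb E[(Z')_r\mid Z]=(1+r/W_\tau)(Z)_r.\tag{2}$$
Node $v$ has weight at most $\theta$ at time $mv$. Its final weight $Z$ therefore satisfies
$$\mathbb E(Z)_r\le(\theta)_r\Big(\frac{N+m-1}{mv+m-1}\Big)^{\beta r}.$$
Since $d(v)\le Z+m\le CZ$, the first bound follows. Applying (2) with $r=1$ to $\{0,\dots,x\}$ gives
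$$\Pr[p(\tau)\le x]=\frac{W_{x+1}}{W_\tau}\prod_{\sigma=x+1}^{\tau-1}\Big(1+\frac1{W_\sigma}\Big)=\prod_{\sigma=x+2}^{\tau}\Big(1-\frac{1-\beta}{\sigma+m-1}\Big),$$
which implies the second.

(b) The total weight of $\{0,\dots,x\}$ is $W_{x+1}$ plus the number of crossings so far. Thus $\mathcal F_x$ evolves independently of the choices made inside that set. The crossing slots make successive draws from a Pólya urn on the set, and such draws are exchangeable.

(c) Substitute $(s_x)_{k_x}=(s_x)_{e_x}(s_x+e_x)_{k_x-e_x}$ in (1) and compare with the probability of the same tree under the modified process. ∎

## 3 Proposed Method

We first show that an algorithm can explore the hidden tree. We then construct a uniform sample of slots and use it for estimation.

### 3.1 Simulation of the Slot Tree

**LEMMA 4.** An algorithm can simulate a tree $T'$ such that $(G,T')$ has the law of $(G,T)$, independently of the names and seed, with the following access. After querying a node, it knows the parent and children of each of that node's slots. It also knows each child's property and number of children. Slots are identified by node name and position within the node.

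*Proof.* Distinguish the parallel edges of $G$. A *wiring* of a node $v\ge1$ gives each slot either an earlier slot of $v$ as its parent or an out-edge of $v$, using every out-edge once. It also attaches each in-edge of $v$ to one of the slots.

A wiring of every node specifies a tree that produces $G$. Each such tree arises equally often, namely the product of the factorials of the edge multiplicities. By (1), we obtain the law of $T$ given $G$ by choosing the wirings independently, with probability proportional to $\prod_{x\text{ in }v}(s)_{k_x}$ at node $v$.

This law is invariant under permutations of the in-edges and of the out-edges. It can therefore be drawn in two stages. First draw a wiring of anonymous edges. This needs only $d_{\rm in}(v)$ and $d_{\rm out}(v)$, and it fixes all child counts at $v$. Then match the anonymous edges to the real ones uniformly at random. The algorithm performs the first stage when it first sees $v$, and the second stage one edge at a time as edges are displayed. ∎

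In the analysis of our algorithms we write $T$ for the simulated tree.

### 3.2 Uniform Sampling from the Lists of Hubs

Independently for each slot $x\ge1$, draw a permutation of its children. A permutation with $j$ cycles receives probability $s^j/(s)_{k_x}$, which is the Ewens distribution [5]. We call the result a *decorated tree*. By (1), its probability is proportional to
$$(\theta)_{k_0}\,s^{\text{total number of cycles}}.\tag{3}$$
Fix an integer $K\ge1$. A cycle is *long* if its length is at least $K$, and *short* otherwise.

**Algorithm 1** (input: node $0$ and the threshold $K$).

1. Query node $0$. Let $R$ be the set of children of the root, and let $S=\emptyset$.
2. For each $x\in R$, including slots added later:
   - Draw the cycle lengths at $x$. This needs only $k_x$.
   - If $x$ has no short cycle, add $x$ to $S$.
   - If $x$ has a long cycle, query its node, finish drawing its permutation, and add the members of its long cycles to $R$.
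3. Return $S$ and the properties of its slots.

**THEOREM 5.** Given $|R|$ and $|S|$, the set $S$ is uniform among the subsets of $\{1,\dots,N\}$ of its size.

*Proof.* The *block* of $x\in R$ consists of $x$, the members of its short cycles, and all their descendants. The blocks partition $\{1,\dots,N\}$. Their minima form $R$, and the singleton blocks form $S$.

A decorated tree is equivalent to the following data, where parents always precede children:

- a partition of $\{1,\dots,N\}$;
- on each block, a decorated tree whose top slot has only short cycles;
- a *skeleton*, which is a decorated tree on the root and the block minima with only long cycles.

Indeed, any such data can be glued by giving each minimum its cycles from both trees, and this inverts the decomposition.

The weight (3) is the product of the weights of these parts. The total weight of all skeletons depends only on the number of blocks. The total weight of all trees on a block depends only on its size. So the probability of a partition depends only on its multiset of block sizes, and its law is invariant under permutations of $\{1,\dots,N\}$. ∎

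**THEOREM 6.** For $1\le K\le N^\beta$, Algorithm 1 makes at most $CNK^{-1-s}$ queries in expectation, and
$$\mathbb E\frac1{|S|+1}\le \frac{CK^s}{N}.$$

*Proof.* See Appendix A. ∎

### 3.3 Feature Estimation

We estimate $\mu$ by the mean property over $S$, or by $1/2$ if $S$ is empty. The mean of a uniform sample of size $k\ge1$ has variance at most $1/(4k)$. By Theorems 5 and 6, the mean square error is at most $CK^s/N$.

For moderate accuracy, we can stop before reaching node $0$.

**Algorithm 2** (input: the seed and an integer $b\ge1$).

1. Choose a uniform slot $X_0$ of the seed.
2. Query the nodes of $X_0,\dots,X_b$, where $X_{j+1}=p(X_j)$ and $p(0)=0$.
3. Let $\Lambda$ be the set of childless children of $X_b$ other than $X_0$.
4. Return the mean property over $\Lambda$, or $1/2$ if $\Lambda$ is empty.

**THEOREM 7.** We have $\mathbb EX_j\le(3/4)^jN$ for all $j$. Algorithm 2 has mean square error at most $C\big((3/4)^b+b/N\big)^\beta$.

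*Proof.* See Appendix B. ∎

**THEOREM 8.** For $n^{-1/2}\le\varepsilon\le\varepsilon_0$,
$$Q(n,\varepsilon)\le C\big(\log(1/\varepsilon)+n(n\varepsilon^2)^{-1-m/A}\big).$$

*Proof.* If $\varepsilon\ge n^{-\beta/4}$, use Algorithm 2 with $b=\lceil C\log(1/\varepsilon)\rceil$. This suffices because $(b/N)^\beta=o(n^{-\beta/2})$.

Otherwise, follow $X_0,X_1,\dots$ to the root. The expected cost is at most
$$\sum_{j\ge0}\min\{1,(3/4)^jN\}=O(\log n)=O(\log(1/\varepsilon)).$$
Let $K=\lfloor\min\{N^\beta,(cN\varepsilon^2)^{1/s}\}\rfloor$ with $c$ small. If $K\ge1$, Algorithm 1 gives mean square error at most $\varepsilon^2$ at cost $O(1+N(N\varepsilon^2)^{-1-1/s})$. If $K=0$, then $n\varepsilon^2\le C$, and querying every node is within the bound. ∎

## 4 Lower Bounds

We show that Theorem 8 is optimal, compare it with the random walk estimator, and examine which assumptions it needs.

### 4.1 Optimality of the Proposed Method

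**LEMMA 9.** Let $U\subseteq\{1,\dots,n\}$ be determined by $G$, and let $M\ge1$ be an integer. Draw $\omega$ uniformly from $[0,1]$. Give the nodes of $U$ independent Bernoulli$(\omega)$ properties, and give the other nodes property $0$. Suppose that, with probability at least $p_0$, we have $|U|\ge\max\{\kappa n,2M\}$ and the algorithm stops having seen the properties of at most $M$ nodes of $U$. Then its mean square error is at least $c\kappa^2p_0^2/M$.

*Proof.* Condition on the graph, names, seed and coins, with $|U|$ as stated. List the properties in $U$ in the order in which they are first displayed, continuing arbitrarily after the algorithm stops. Given $\omega$, the entries are independent Bernoulli$(\omega)$ variables. The first $M$ entries determine whether the stated event occurs and, if so, the output.

The number $j$ of ones among them is uniform on $\{0,\dots,M\}$. The posterior variance of $\omega$ is
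$$\frac{(j+1)(M-j+1)}{(M+2)^2(M+3)},$$
which is at least $cp_0/M$ except with probability $p_0/2$. At least $\kappa n/2$ entries remain, so the posterior variance of $\mu$ is at least $\kappa^2/4$ times that of $\omega$. ∎

**THEOREM 10.** For $n^{-1/2}\le\varepsilon\le\varepsilon_0$,
$$Q(n,\varepsilon)\ge c\big(\log(1/\varepsilon)+n(n\varepsilon^2)^{-1-m/A}\big).$$

*Proof.* See Appendix C. ∎

### 4.2 Comparison with the Existing Method

The algorithm of [1] first records the seed. At each later step it records a uniform entry of its current node's neighbor list. It stays in place with probability $\alpha$ and otherwise moves to the recorded node. After visiting $b$ distinct nodes, it returns the weighted mean of the recorded properties, with weight $1/d(v)$ for each record of $v$.

**THEOREM 11.** Let $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $0\le\alpha<1$. If the algorithm of [1] is $\varepsilon$-accurate on the DBA model, then $b\ge c\varepsilon^{-2}$. The constant does not depend on $\alpha$.

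*Proof.* See Appendix D. ∎

### 4.3 Discussion

The next theorem shows that seeing many properties does not by itself give the improvement.

**THEOREM 12.** Let $n^{-1/2}\le\varepsilon\le\varepsilon_0$. Under any one of the following changes, every $\varepsilon$-accurate algorithm has cost at least $c\varepsilon^{-2}$.

(a) Lists display names and properties, but no degrees.

(b) Lists display names and degrees, and a node's property is shown only when it is queried.

(c) The algorithm must handle properties that depend arbitrarily on $G$.

*Proof.* See Appendix E. ∎

Our upper bound relies on the exact attachment rule, and we make no claim for real networks. It covers the random labels used in the experiments of [1]. It does not cover their degree-dependent labels. Part (c) rules out arbitrary dependence on the graph, but it does not settle that narrower class.

## 5 Related Work

Dasgupta et al. [6] and Wang et al. [7] used neighbors' information for estimation before [1]. Azaïs et al. [8] study the error reduction from look-ahead estimators for Markov chains. Chierichetti and Haddadan [2] prove a tight worst-case bound, proportional to $\varepsilon^{-2}$, for plain neighbor lists. The closest algorithmic idea is due to Ben-Eliezer et al. [9], who collect hubs and then sample nearly uniformly by exploring the periphery. Their guarantee bounds the cost per sample. We know of no earlier guarantee for averages on the DBA model that is logarithmic in $1/\varepsilon$.

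Borgs et al. [10] and Frieze and Pegden [11] find the first node of an undirected preferential attachment graph in polylogarithmically many steps. Reaching that node is easy in our directed setting, and we do not claim it as a contribution.

The symmetry expressed by (1) is the shape exchangeability of Crane and Xu [12]. Exchangeable partitions arise from subtrees of attachment trees in Dong et al. [13], and from cutting or lifting such trees in Goldschmidt and Martin [14] and Pitters [15]. Theorem 5 follows this line of work. Its new feature is a partition whose singletons can be found by querying only hubs. Appendix A uses the standard generating function method for increasing trees [16].

## 6 Conclusion

We determined the query complexity of estimating an average on the DBA model, for known parameters and properties independent of the edges. For $n^{-\beta/2}\le\varepsilon\le\varepsilon_0$ it is $\Theta(\log(1/\varepsilon))$, while the random walk of [1] needs $\Omega(\varepsilon^{-2})$ queries. The improvement requires that neighbor lists display both degrees and properties.

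## A Proof of Theorem 6

Decorated trees of all sizes can be grown together. A new child of $x\ge1$ starts a new cycle with probability $s/(k_x+s)$. It is inserted directly after any given existing child with probability $1/(k_x+s)$. This produces the Ewens distribution. Let $R_k,S_k$ be the sets obtained after $k$ slots, with $K$ fixed. Cycles only grow, so $R_k\subseteq R_{k+1}$.

**Generating functions.** Multiply the weight (3) by $\beta$ for each nonzero slot. The total weight at size $k$ becomes $\beta^k\prod_{\tau\le k}W_\tau=(m)_k$. Define
$$\lambda(y)=s\sum_{1\le j<K}\frac{y^j}j,\qquad h(y)=\int_0^y(1-t)^se^{\lambda(t)}\,dt .$$
Then $h'(y)=\exp(-s\sum_{j\ge K}y^j/j)$, and on $[0,1)$,
$$(1-y)^s\le h'(y)\le\min\{1,(eK)^s(1-y)^s\}.\tag{4}$$

Let $Y$, $B$ and $\Psi$ be the exponential generating functions of decorated subtrees, blocks and skeleton subtrees, each with a nonzero top slot. In the decomposition of Theorem 5, we assign the factors $\beta$ to the blocks. All three functions vanish at $0$. Removing the top slot leaves a set of cycles of subtrees, so
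$$Y'=\beta(1-Y)^{-s},\qquad B'=\beta e^{\lambda(Y)},\qquad \Psi'=1/h'(\Psi).$$
Thus $Y(z)=1-(1-z)^\beta$, $B=h\circ Y$ and $\Psi=h^{-1}$. The formal identity $\Psi\circ B=Y$ involves only nonnegative coefficients. It therefore holds numerically on $[0,1)$, and $\Psi$ converges to $h^{-1}$ on $[0,h(1))$.

By the decomposition, whole trees have generating function $(1-\Psi(uB(z)))^{-\theta}$, where $u$ marks blocks. Put $z=1-1/N$ and $Y=Y(z)$. Take an independent size $N'$ with $\Pr[N'=k]=(1-z)^m(m)_kz^k/k!$. Then
$$\mathbb E\,u^{|R_{N'}|}=N^{-m}\big(1-h^{-1}(uh(Y))\big)^{-\theta}.\tag{5}$$
As $N\to\infty$, the ratio $N'/N$ converges in law to a Gamma$(m)$ variable. Hence $\Pr[N'\le N]\ge c$ and $\Pr[N'\ge N]\ge c$.

**The number of queries.** Differentiating (5) at $u=1$ and using $h\le1$ gives
$$\mathbb E|R_{N'}|=\frac{\theta h(Y)}{(1-Y)h'(Y)}\le\theta Ne^{-\lambda(Y)}.$$
Since $Y^j\ge1-jN^{-\beta}$ and $K\le N^\beta$, we have $\lambda(Y)\ge s(\log K-1)$. By monotonicity,
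$$\mathbb E|R_N|\le\frac{\mathbb E|R_{N'}|}{\Pr[N'\ge N]}\le CNK^{-s}.$$
Each query after the first adds at least $K$ slots to $R$. Since $K^{1+s}\le N$, the query bound follows.

**The size of $R$.** For $0\le u<1$, let $y=h^{-1}(uh(Y))$. By (4),
$$\beta(1-u)\le(1-u)h(1)\le h(1)-h(y)\le\beta(eK)^s(1-y)^{1+s}.$$
Recall that $\theta=m(1+s)$. So (5) is at most $(a/(1-u))^m$, where $a=(eK)^s/N$. Because $m\ge2$,
$$\mathbb E\frac1{|R_{N'}|+1}=\int_0^1\mathbb E\,u^{|R_{N'}|}\,du\le\int_0^\infty\min\{1,(a/t)^m\}\,dt\le2a .$$
Monotonicity and $\Pr[N'\le N]\ge c$ give $\mathbb E[1/(|R_N|+1)]\le CK^s/N$.

**The size of $S$.** With conditional probability $(|R_N|+\theta)/W_{N+1}$, slot $N+1$ either joins the root or is inserted directly after a member of $R_N$ in a cycle. In that case both $R$ and $S$ gain exactly the slot $N+1$. Therefore
$$\frac1{W_{N+1}}\,\mathbb E\frac1{|S_N|+1}\le\mathbb E\frac{\mathbf 1\{N+1\in S_{N+1}\}}{|S_{N+1}|\,(|R_{N+1}|-1+\theta)}\le\frac1{N+1}\,\mathbb E\frac1{|R_N|+1}.$$
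Here a fraction is zero when its indicator vanishes. The last step uses $\theta\ge2$ and Theorem 5, whose proof applies to any number of slots. Since $W_{N+1}\le\theta(N+1)$, the theorem follows. ∎

## B Proof of Theorem 7

The slot $X_0$ is uniform on $\{1,\dots,N\}$ and independent of $T$. The following arguments apply to any number of slots.

**The path.** Given $X_0,\dots,X_j$ with $X_j=\tau\ge1$, Lemma 3(b) with $x=\tau-1$ shows that $X_{j+1}$ has the unconditional law of $p(\tau)$. Moreover,
$$\Pr[p(\tau)\le\tau/2]\ge W_{\lfloor\tau/2\rfloor+1}/W_\tau\ge1/2.$$
Thus $\mathbb EX_{j+1}\le\frac34\mathbb EX_j$.

**The weight of $X=X_b$.** Condition on the path and apply Lemma 3(c). The weight of $X$ starts at $1+s$ or more. A free choice made at total weight $W$ multiplies the mean of $1/(Z_X-1)$ by $1-1/W$. At slot $\tau$ we have $W\le W_\tau+1\le(\tau+m)/\beta$, and at most $b$ slots are prescribed. Hence
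$$\mathbb E\Big[\frac1{Z_X-1}\,\Big|\,X_0,\dots,X_b\Big]\le\frac1s\exp\Big(-\sum_{\tau=X+b+1}^N\frac\beta{\tau+m}\Big)\le C\Big(\frac{X+b}{N}\Big)^\beta.$$
Put $\Delta=((3/4)^b+b/N)^\beta$. Jensen's inequality gives $\mathbb E[1/(Z_X-1)]\le C\Delta$.

**Uniformity.** Given $X=x$, $Z_X$ and $|\Lambda|$, the set $\Lambda$ is a uniform subset of $\{x+1,\dots,N\}$. To see this, move its elements to any other subset of that range of the same size, preserving the relative order of all remaining slots. This is a bijection on pairs $(T,X_0)$ with the respective values of $\Lambda$. It preserves $X$, $Z_X$ and the probability (1).

The mean over $\{x+1,\dots,N\}$ differs from $\mu$ by at most $x/N$. So the mean square error is at most $\mathbb E[X/N]+\mathbb E[1/(|\Lambda|+1)]$.

**The size of $\Lambda$.** Subscripts on expectations now give the number of slots. We evaluate
$$\mathbb E_{N+1}\Big[\frac{\mathbf 1\{N+1\in\Lambda\}}{|\Lambda|(Z_X-1)};\,X=x\Big]$$
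in two ways. The event requires $X_0\le N$ and $p(N+1)=x$, which gives the left side below. Uniformity gives the right side:
$$\frac{N}{(N+1)W_{N+1}}\,\mathbb E_N\Big[\frac1{|\Lambda|+1};X=x\Big]=\frac1{N+1-x}\,\mathbb E_{N+1}\Big[\frac{\mathbf 1\{\Lambda\ne\emptyset\}}{Z_X-1};X=x\Big].$$
Sum over $x\le N/2$ and use $\Pr[X>N/2]\le2(3/4)^b$. This yields $\mathbb E_N[1/(|\Lambda|+1)]\le C\Delta$. ∎

## C Proof of Theorem 10

Take an $\varepsilon$-accurate algorithm with cost $q$, and draw the property as in Lemma 9 with $U=\{1,\dots,n\}$. Let $b=\lceil10q\rceil+1$. The algorithm stops within $b$ queries with probability at least $0.9$. We give two bounds on the number of nodes seen in the first $b$ queries.

**First bound.** Fix an integer $r>1/\beta$. By Hölder's inequality, any $b$ nodes have total degree at most
$$\sum_{v<b}d(v)+b^{1-1/r}\Big(\sum_{v\ge b}d(v)^r\Big)^{1/r}.$$
By Lemma 3(a) and Jensen's inequality, this has mean at most $Cn^\beta b^{1-\beta}$. So with probability at least $0.9$, at most $Cn^\beta b^{1-\beta}$ nodes are seen.

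**Second bound.** Let $I_j$ be the smallest index seen after $j$ queries, held constant after stopping. Fix $y\ge1$ and put $x=m(y-1)$. The event $I_j=y$, and the transcript on that event, are determined by $\mathcal F_x$ and variables independent of $T$.

The next queried node has at most $m$ crossing slots. By Lemma 3(a,b), the parent $p$ of each satisfies
$$\mathbb E\Big[\log\frac{my+1}{p+m+1}\,\Big|\,\mathcal F_x\Big]\le\frac1{1-\beta}.$$
The node $y'=\lceil p/m\rceil$ satisfies $\frac{y+1}{y'+1}\le(m+1)\frac{my+1}{p+m+1}$. Hence $\mathbb E\log\frac{I_j+1}{I_{j+1}+1}\le C$. Also $\mathbb E\log\frac{n+1}{I_0+1}\le1$. By Markov's inequality, with probability at least $0.9$,
$$I_b+1\ge\eta n,\qquad\text{where }\eta=e^{-Cb}.$$

Suppose that this holds and that one of the first $b$ queries is at a node of degree above $D\ge2$. The first such node $v$ is joined to the seed by a path of length less than $b$ whose other nodes have degree at most $D$. For a given $v$, at most $d(v)D^b$ seeds admit such a path. For every integer $r\ge1$, this situation therefore has probability at most
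$$\frac{D^b}n\sum_{v+1\ge\eta n}\mathbb E\big[d(v);\,d(v)>D\big]\le2D^{b+1-r}(Cr\eta^{-\beta})^r.$$
Choose $r=2b+2$ and $D=20(Cr\eta^{-\beta})^2$. The probability is then below $0.1$. So with probability at least $0.8$, at most $1+bD\le e^{Cb}$ nodes are seen.

**Combining the bounds.** With probability at least $0.6$, the algorithm stops having seen at most
$$M=\big\lceil\min\{e^{Cb},\,Cn^\beta b^{1-\beta}\}\big\rceil$$
nodes. Either $2M>n\ge\varepsilon^{-2}$ or Lemma 9 applies. In both cases $M\ge c\varepsilon^{-2}$. Since $1/(1-\beta)=1+m/A$, this gives
$$b\ge c\log(1/\varepsilon)\quad\text{and}\quad b\ge cn(n\varepsilon^2)^{-1-m/A}.$$
For small $\varepsilon_0$ we have $b\ge4$, and hence $q\ge b/20$. ∎

## D Proof of Theorem 11

Given a threshold $D$, call a node *low* if it is nonzero and has degree at most $D$. Call it *quiet* if it and all its neighbors are low.

**LEMMA 13.** For a sufficiently large constant integer $D$, with probability at least $c$ there are at least $cn$ quiet nodes.

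*Proof.* Whatever the past, each slot of a node $v>3n/4$ chooses a node in $(n/2,3n/4]$ with probability at least $A(n/4-1)/W_N\ge c$. So in expectation at least $cn$ nodes have their closed neighborhood inside $(n/2,n]$. By Lemma 3(a), the closed neighborhoods of nodes $v>n/2$ with $d(v)>D$ contain at most $Cn/D$ nodes in expectation. For large $D$, the number of quiet nodes thus has mean at least $cn$. It is at most $n$, which proves the claim. ∎

Fix a graph with at least $cn$ quiet nodes, and let $E$ be its edge multiset. Each quiet node has an out-edge, so a fraction $\rho\ge c$ of the edges have two low ends.

The algorithm is a Markov chain on pairs (current node, recorded node). Let $m_{uv}$ count the edges between $u$ and $v$. A stationary law is
$$\pi(u,v)=\frac{\alpha\, m_{uv}}{2|E|}\quad(u\ne v),\qquad \pi(u,u)=\frac{(1-\alpha)d(u)}{2|E|}.$$
This is [1, Theorem 10], whose proof allows multiplicities. Call a state *good* if both its nodes are low. Good states have mass at least $\rho$.

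The maximal ergodic inequality [17] states that a nonnegative stationary sequence $(g_t)$ satisfies $\Pr[\sup_k\frac1k\sum_{t\le k}g_t>a]\le\mathbb Eg_1/a$. Apply it to the indicator of a bad state, with $a=1-\rho/2$. With probability at least $\rho/2$, every initial segment of the stationary chain has a fraction at least $\rho/2$ of good states.

This event requires a low initial current node $u$, which has stationary probability $d(u)/(2|E|)\le D/n$. Replacing the initial state by $(u,u)$ preserves the event and the law of the future. From a uniform seed, the event therefore has probability at least $\rho/(2D)$.

Write the output as $\sum_v w_vf(v)$. The normalized weights $w_v$ do not depend on $f$. Let $\Gamma$ be the set of nodes recorded in good states. These lie in the closed neighborhoods of at most $b$ low nodes, so $|\Gamma|\le b(D+1)$. Every record has weight at most $1$, and good records have weight at least $1/D$. On the event above, $\sum_{v\in\Gamma}w_v\ge\rho/(2D)$.

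Now let the properties be independent fair bits. If $b(D+1)\le\rho n/(4D)$, the conditional variance of the error on this event is
$$\frac14\sum_{v=1}^n\Big(w_v-\frac1n\Big)^2\ge\frac1{4|\Gamma|}\Big(\frac\rho{4D}\Big)^2\ge\frac cb .$$
By averaging, some fixed property has mean square error at least $c/b$. In the remaining case, $b\ge cn\ge c\varepsilon^{-2}$. ∎

## E Proof of Theorem 12

For (b), $b$ queries show at most $b+1$ properties. Apply Markov's inequality and Lemma 9 with $U=\{1,\dots,n\}$.

For (c), let $U$ be the set of quiet nodes. A node with a quiet neighbor has degree at most $D$, so $b$ queries show at most $1+bD$ nodes of $U$. Apply Lemma 13, Markov's inequality and Lemma 9. In both parts, if $M$ is too large for Lemma 9, then the cost is already at least $cn\ge c\varepsilon^{-2}$.

For (a), we construct two distributions of properties whose means differ but whose follower lists look alike.

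**Step 1: young nodes.** Fix a small constant $\delta\le1/2$ and put $n_0=\lfloor(1-\delta)n\rfloor$. Nodes after $n_0$ are *young*, and the others are *old*. Use the cut $x=mn_0$ in Lemma 3(b). For young $v$, let $J_v$ count its crossing slots, and let $V_j=\{v:J_v=j\}$. A *component* means a weak component of the graph induced on the young nodes. We need three facts.

(i) *Uniformly over young $v$, $\Pr[J_v=j]=\binom mj t_v^j(1-t_v)^{m-j}+o(1)$, where $t_v=(n_0/v)^{1-\beta}$.*

Let $Z$ be the total old weight just before $v$ arrives. Any $j$ specified slots of $v$ all cross with probability $(1+o(1))\mathbb E(Z)_j/W_{mv}^j$. By (2), this is $t_v^j+o(1)$. Inclusion–exclusion gives (i).

(ii) *For fixed numbers $|\varphi_v|\le1$, $\operatorname{Var}\sum_{v\in V_j}\varphi_v\le Cn$.*

Expose the crossing indicators in order. Couple two continuations monotonically after they differ at one indicator. Each disagreement increases the difference of their old weights by one. The expected final difference is at most $\prod_{\tau>x}(1+1/W_\tau)\le C$. Thus the Doob martingale of the sum has bounded increments.

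(iii) *For small $\delta$, the component of each young node has expected size at most $2$.*

Specify a path of length $\ell$ among young nodes, together with the slots at both ends of each edge. No slot receives more than two of these edges. By Lemma 3(c), the path is present with probability at most
$$\Big(\frac{1+s}{W_{x+1}}\Big)^\ell\prod_{\tau>x}\Big(1+\frac\ell{W_\tau}\Big)\le(C/n)^\ell,$$
where $C$ does not depend on $\delta$. There are at most $(m^2(\delta n+1))^\ell$ specifications starting at a given node. Summing over $\ell$ proves (iii). We now fix $\delta$.

**Step 2: two hypotheses.** Let $P_j$ be the vector $(\Pr[J_v=j])_{v\text{ young}}$. By $\ell^1$–$\ell^\infty$ duality,
$$\max\Big\{\sum_v\varphi_v:\|\varphi\|_\infty\le1,\ \varphi\perp P_1,\dots,P_m\Big\}=\min_{a_1,\dots,a_m}\Big\|\mathbf 1-\sum_{j=1}^ma_jP_j\Big\|_1.$$
The vector on the right is a combination of $P_0,\dots,P_m$ in which $P_0$ has coefficient $1$. The polynomials $t^j(1-t)^{m-j}$, $0\le j\le m$, are linearly independent on every interval. By (i) and compactness, any combination has $\ell^1$ norm at least $cn$ times its largest absolute coefficient. We can therefore fix a feasible $\varphi$ with $\sum_v\varphi_v\ge cn$.

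Put $\gamma=C_1\varepsilon$ for a large constant $C_1$. Under hypothesis $H_\pm$, old nodes have property $0$, and young nodes have independent Bernoulli$((1\pm\gamma\varphi_v)/2)$ properties. The two expectations of $\mu$ differ by at least $c\gamma$, and its standard deviation is at most $n^{-1/2}\le\varepsilon$. For large $C_1$, thresholding an $\varepsilon$-accurate output identifies the hypothesis with error probability at most $0.05$.

The *type* of a young node with $J_v\ge1$ is $(J_v,f(v))$. By (i) and (ii), there is a constant $c_1$ such that each of the $2m$ types has at least $c_1n$ nodes with probability $1-o(1)$. From here on, $o(1)$ refers to $\varepsilon_0\to0$.

**Step 3: an observer who cannot distinguish them.** Let $L=\lfloor c_2\gamma^{-2}\rfloor\le c_2n$, where $c_2$ is a small constant. The constants $C$ below do not depend on $c_2$. Order the young nodes uniformly at random. Let $U$ be the union of the components of the first $L$ nodes and of the seed, if the seed is young. By (iii), $\mathbb E|U|\le2(L+1)$.

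Give an observer the indexed graph, the seed, the ordering, the properties on $U$, and the number of ones in $V_j\setminus U$ for each $j\ge1$. Given the first three items, the properties on $U$ and the $m$ counts are independent. By Pinsker's inequality, the properties on $U$ contribute at most $C\gamma\,\mathbb E\sqrt{|U|}\le C\sqrt{c_2}$ to the total variation distance between the hypotheses.

For a count, couple the hypotheses as follows. With probability $1-\gamma$, a node receives a fair bit. Otherwise it receives $(1\pm\xi_v)/2$, where $\xi_v\in\{-1,1\}$ has mean $\varphi_v$. Given these choices and signs, the two counts are shifts of a Binomial$(r,1/2)$ variable, where $r$ counts the fair bits. If the shifts differ by $\Xi$, the distance is at most $|\Xi|/\sqrt r$.

By orthogonality and (ii), $\mathbb E|\sum_{v\in V_j}\varphi_v|\le C\sqrt n$. Hence
$$\mathbb E|\Xi|\le\gamma\big(C\sqrt n+\mathbb E|U|\big)+\sqrt{\gamma n}.$$
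Also $r\ge cn$ except with probability $Cc_2+o(1)$. Since $\gamma\sqrt n\ge1$, the distance between the observer's two views is at most $C\sqrt{c_2}+o(1)$. This is below $0.1$ for small $c_2$ and $\varepsilon_0$.

**Step 4: the observer simulates the algorithm.** The observer draws the names. The *card* of a node in $V_j$, $j\ge1$, consists of its name and the multiset of old nodes it follows. By Lemma 3(b), redistributing the cards uniformly within each $V_j$ preserves the law of the instance.

Generate this redistribution in two stages. First mark the cards of $V_j$ with zeros and ones uniformly at random, using the correct total number of ones. The observer knows this total. Then match cards to nodes of the same type uniformly at random, revealing the matching only as needed:

- A query at an old node is answered from the marked cards and the old subgraph. No matching is needed, because degrees are not displayed.
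- When an unmatched card is queried, match it to the first unmatched node of its type in the ordering, and open that node's component.
- To open a component, give each of its unmatched nodes with $J_v\ge1$ a uniform unmatched card of its type. All queries in the component can then be answered. If the seed is young, its component is opened at the start.

Given the original instance and the history, the relative order of the unmatched nodes of each type remains uniform. So the procedure gives the algorithm's transcript its correct law. The observer can carry it out as long as every node selected from the ordering lies among the first $L$.

With probability $1-o(1)$, the first $L$ nodes include at least $c_1L/2$ of each type. By (iii), the expected number of pairs among them that share a component is at most $CL^2/n\le Cc_2L$. For small $c_2$, with probability at least $0.9$, the nodes of each type among the first $L$ therefore meet at least $c_1L/4$ components. Each query opens at most one component, so the observer can then simulate $b=\lfloor c_1L/8\rfloor$ queries.

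An algorithm with cost at most $b/20$ exceeds $b$ queries with probability at most $0.05$. If it were $\varepsilon$-accurate, the observer would identify each hypothesis with error probability at most $0.2$. This contradicts Step 3. The cost is therefore greater than $b/20\ge c\varepsilon^{-2}$. ∎
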